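# Two-Clock Control Barrier Functions Characterize Robust Recovery from Hidden Actuator Attacks of Bounded Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the safety of a nonlinear system whose vulnerable actuators are taken over at unknown times, for at most $\overline T$ time units at a stretch and with pauses of at least $T_{na}$. The system is a Lipschitz differential inclusion with compact input and safe sets, and its full state is measured. We prove that a deterministic causal controller can keep it safe, robustly to some perturbation of the data, if and only if there is a strict control barrier function depending on two clocks. The secure inputs need not withstand a permanent attack, and the attack signal need only be measurable. A barrier with margin $\eta>0$ yields a controller that raises no false alarm, has a sampling period $\tau$ of order $\eta^2$, and tolerates measurement noise of order $\eta\tau$. An example shows that the order $\eta^2$ cannot be improved for deterministic controllers. We also show that, in the worst case over systems, hiding the attack times costs exactly $\overline T$ of each pause.

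## I. Introduction

### A. Motivation

An attacker who holds some actuators of a cyber-physical system can drive it out of its safe set. The defender must then decide from measurements alone when to use a defensive input and when to repair the damage.

Garg, Sanfelice and Cardenas [1] address this problem with a control barrier function (CBF) $B$. Their main result [1, Thm. 1] states that a finite-difference detector and a switching feedback keep the state in $\{B\le0\}$. It assumes that, near the boundary, the secure inputs alone can prevent any growth of $B$ [1, Assumption 4]. Such a system survives even a permanent attack, so the condition gains nothing from the known bounds on attack duration and separation. The detector can raise false alarms. It also needs a bound on the second derivative of $t\mapsto B(x(t))$, which fails if the onset of an attack makes $\dot B$ jump.

Al Maruf et al. [2] do use timing. They give sufficient conditions for architectures in which an event such as a restart ends the compromise. Other work treats sampled-data CBFs with persistent adversaries [3], adaptive compensation of unbounded injections [4], and exact polytopic certificates for discrete-time linear systems attacked at every step [5]. A converse barrier theorem for robust safety of differential inclusions without control is proved in [6]. Closest in method, Verma and Del Vecchio [7] reduce safety control with a hidden mode to a perfect-information problem through a mode estimator, with equivalence under detectability assumptions.

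In our problem the mode is not detectable, because the attacker can copy the commanded input. A quiet attacker may resume the present attack, or may have ended it and be waiting to start another. We show that two clocks capture this ambiguity: the time since the first alarm of the present attack, and the time since the last alarm.

### B. Contributions

All results assume full-state measurement, deterministic controllers and Assumption 1 below.

1. We define two-clock CBFs and prove that they guarantee safety (Theorem 1). For a strict barrier, the controller uses periodic noisy samples. The hypothesis of [1, Thm. 1] is a special case in which the barrier ignores both clocks (Corollary 1).
2. We prove that a strict two-clock CBF is also necessary for robust safety, even if the controller has continuous exact measurements and unlimited memory (Theorem 2). We know of no earlier necessary and sufficient condition for this attack model.
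3. We compare hidden attacks with announced attacks that may last at least as long. Robust safety against the latter implies robust safety against the former for all systems exactly when the announced pause is at most $T_{na}-\overline T$ (Theorem 3).
4. We give a planar system for which the sampling period must be of order $\eta^2$, although order $\eta$ suffices if attacks are announced (Theorem 4).

Several tools are borrowed. Timers in Lyapunov functions are standard for hybrid systems [8], and holding an alarm for a fixed time is used in [1]. The converse uses the extremal aiming of Krasovskii and Subbotin [9], in the proximal-normal form of Cardaliaguet [10]. Sampled feedback from nonsmooth functions comes from [11], and the scaling of noise with the sampling period from [12].

### C. Organization and Notation

Section II states the problem. Sections III and IV construct the detector and the recovery law, and Section V proves necessity. Section VI treats announced attacks, Section VII is a case study, and Section VIII concludes.

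*Notation:* $|x|$ is the Euclidean norm, $|x|_{\mathcal A}$ the distance from $x$ to a set $\mathcal A$, $\mathbb B$ the closed unit ball, and $\mathrm{co}$ the convex hull. The vector $\mathbf 1_q\in\mathbb R^q$ has all entries equal to one, and is empty for $q=0$.

## II. Problem Formulation

### A. System Model

Consider
$$\dot x\in F(x,\tilde u)+d,\qquad |d|\le\delta, \tag{1}$$
where $x\in\mathbb R^n$, $\delta\ge0$, the disturbance $d$ is measurable, and $\tilde u\in\mathcal U=\mathcal U_v\times\mathcal U_s$ is the applied input. The safe set $K$ and the initial set $X_0\subset K$ are nonempty and compact.

**Assumption 1.** The set $\mathcal U$ is nonempty and compact. The map $F$ is bounded and has nonempty compact convex values. In the Hausdorff metric it is continuous, and $L$-Lipschitz in $x$.

A map that is only locally Lipschitz, uniformly in the input, can be cut off outside a neighborhood of $K$. We fix $M$ such that $|\zeta|+\delta+3\le M$ for all $\zeta\in F(x,u)$ and all $(x,u)$.

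### B. Attacker Model

We use the model of [1]. A *$(\overline T,T_{na})$-schedule*, with $\overline T,T_{na}>0$, is a union $\mathcal T_a$ of intervals $[t_1^i,t_2^i)\subset\mathbb R_+$, called attacks, such that
$$0<t_2^i-t_1^i\le\overline T,\qquad t_1^{i+1}-t_2^i\ge T_{na}.$$
If the command is $u=(u_v,u_s)$, the applied input is
$$\tilde u(t)=\begin{cases}u(t),&t\notin\mathcal T_a,\\ (u_a(t),u_s(t)),&t\in\mathcal T_a,\end{cases} \tag{2}$$
where $u_a$ is any measurable signal in $\mathcal U_v$. Neither $\mathcal T_a$ nor $\tilde u$ is observed.

**Definition 1.** A *controller* assigns to each Lipschitz path $x:\mathbb R_+\to\mathbb R^n$ a right-continuous command $u:\mathbb R_+\to\mathcal U$, with $u(t)$ depending only on $x|_{[0,t]}$.

This includes continuous state feedback and sample-and-hold laws with any memory. Solutions on bounded time intervals count as solutions.

For $0\le\epsilon<\min\{1,T_{na}\}$, the *$\epsilon$-perturbed system* allows $|d|\le\delta+\epsilon$ and all $(\overline T+\epsilon,T_{na}-\epsilon)$-schedules. A controller is *$\epsilon$-safe* if every closed-loop solution of this system from $X_0$ satisfies $x(t)+\epsilon\mathbb B\subset K$ at all times. It is *safe* if it is $0$-safe.

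**Problem 1.** Find a safe controller. The problem is *robustly solvable* if some controller is $\epsilon$-safe for some $\epsilon>0$.

### C. Two-Clock Barrier Functions

There are three modes: idle ($q=0$), alarm ($q=1$) and recovery ($q=2$). The clock $a$ measures the time since the idle mode was left, and $b$ the time since the alarm mode was last left. The extended state $z$ in mode $q$ lies in
$$\mathcal Z_0=\mathbb R^n,\qquad \mathcal Z_1=\{(x,a):0\le a\le\overline T\},$$
$$\mathcal Z_2=\{(x,a,b):0\le b\le T_{na},\ 0\le a\le\overline T+b\}.$$
The *transitions* are
$$\begin{aligned}
0\to1:&\quad x\mapsto(x,0),\\
1\to2:&\quad (x,a)\mapsto(x,a,0),\\
2\to1:&\quad (x,a,b)\mapsto(x,a)&&\text{if }a\le\overline T,\\
2\to0:&\quad (x,a,b)\mapsto x&&\text{if }b=T_{na}.
\end{aligned} \tag{3}$$
Define the compact convex velocity sets
$$G_0(x,u)=G_2(x,u)=F(x,u)+\delta\mathbb B,\qquad G_1(x,u)=\mathrm{co}\bigcup_{u_a\in\mathcal U_v}G_0(x,(u_a,u_s)).$$
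They are $L$-Lipschitz in $x$, and $G_0\subset G_1$. For $p\in\mathbb R^{n+q}$, let
$$H_q(x,u,p)=\max_{\zeta\in G_q(x,u)}\langle p,(\zeta,\mathbf 1_q)\rangle .$$

**Definition 2.** Functions $W_q:\mathcal Z_q\to\mathbb R$, $q=0,1,2$, form a *two-clock CBF with margin* $\eta\in[0,1]$ if there are $l\ge1$ and $\Lambda,c,r>0$ such that each $W_q$ is $l$-Lipschitz and the following hold. Here $x$ denotes the state component of $z$.

- **(B1)** $W_0\le-c$ on $X_0$, and $W_q(z)\le0$ implies $x+r\mathbb B\subset K$.
- **(B2)** For each $z$ in the *band* $\{-c\le W_q\le0\}$, there are $u\in\mathcal U$ and $p$ with $|p|\le l$ such that
$$W_q(z')\le W_q(z)+\langle p,z'-z\rangle+\Lambda|z'-z|^2\quad\forall z'\in\mathcal Z_q, \tag{4}$$
$$H_q(x,u,p)\le-\eta. \tag{5}$$
- **(B3)** If a transition takes $(q,z)$ to $(q',z')$ and $W_q(z)\le0$, then $W_{q'}(z')\le W_q(z)$.

The CBF is *strict* if $\eta>0$.

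**Remark 1.** The band is compact by (B1). Suppose that near the band the Lipschitz function $W_q$ is a minimum of finitely many $\mathcal C^2$ functions. Then the gradient of any active function satisfies (4), with uniform $l$ and $\Lambda$. This follows from Taylor's theorem when $|z'-z|$ is small, and from the Lipschitz bound otherwise.

## III. Attack Detection

### A. Sampled Detection

Consider the $\epsilon$-perturbed system. At $t_k=k\tau$ the controller receives $y_k$ with $|y_k-x(t_k)|\le\bar e$, and it holds a command $u_k$ on $[t_k,t_{k+1})$. Fix a threshold $\mu\in(0,1/8]$ and set $N=\lceil M/(4\mu)\rceil$. Throughout this section we assume
$$\epsilon+\frac{2\bar e}{\tau}+L(\bar e+M\tau)\le\mu,\qquad \epsilon+(N+2)\tau\le\frac\mu2\min\{\overline T,T_{na}\}. \tag{6}$$
Let $v_k=(y_{k+1}-y_k)/\tau$. The index $k+1$ is a *flag* if
$$|v_k|_{G_0(y_k,u_k)}>\mu. \tag{7}$$

**Lemma 1.** For all $k$, $|v_k|_{G_1(y_k,u_k)}\le\mu$. If $k+1$ is a flag, then an attack meets $[t_k,t_{k+1})$.

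*Proof.* On this interval $|x(t)-y_k|\le\bar e+M\tau$. Hence, almost everywhere,
$$\dot x(t)\in G_1(y_k,u_k)+\big(\epsilon+L(\bar e+M\tau)\big)\mathbb B .$$
This set is compact and convex, so it contains the mean velocity. The mean differs from $v_k$ by at most $2\bar e/\tau$, and (6) gives the first claim. If no attack meets the interval, the same argument applies to $G_0$, and there is no flag. ∎

The detector therefore has no false positives. Theorem 1 will show that the attacks it misses cannot violate safety.

### B. Estimation of the Clocks

Set
$$N'=\Big\lfloor\frac{T_{na}-\epsilon}{\tau}\Big\rfloor-N-1,\qquad \alpha=1-\mu,\qquad \beta=\frac{T_{na}}{N'\tau}.$$
By (6), $(1-\mu/2)T_{na}\le N'\tau\le T_{na}$. Thus $N'\ge1$ and $1\le\beta\le1+\mu$.

At index $k$, let $j\le k$ be the latest flag, and define
$$q_k=\begin{cases}1,&k-j<N,\\ 2,&N\le k-j<N+N',\\ 0,&\text{otherwise, or if there has been no flag.}\end{cases}$$
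A flag at $k$ opens a new *episode* if $q_{k-1}=0$. Otherwise it belongs to the current episode. If $i$ is the flag that opened the current episode, set
$$a_k=\alpha\tau(k-i),\qquad b_k=\beta\tau(k-j-N).$$
Let $z_k$ be $y_k$, $(y_k,a_k)$ or $(y_k,a_k,b_k)$ according to the mode. Let $z_k^+$ be obtained from $z_k$ by replacing $y_k$ with $y_{k+1}$, and by adding $\alpha\tau$ to $a$ and $\beta\tau$ to $b$ where these clocks are present.

**Lemma 2.** For all $k$, the points $z_k,z_k^+$ lie in $\mathcal Z_{q_k}$ and $|z_k^+-z_k|\le M\tau$. The pair $(q_{k+1},z_{k+1})$ equals $(q_k,z_k^+)$ or results from it by one transition (3). After an episode opens, the mode returns to $0$ within time $\overline T+T_{na}$.

*Proof.* By Lemma 1, we can choose for each flag $j$ a time in $\mathcal T_a\cap[t_{j-1},t_j)$. Consecutive flags of one episode differ by at most $N+N'$. Their chosen times therefore differ by less than $(N+N'+1)\tau\le T_{na}-\epsilon$, and so lie in the same attack. It follows that every flag $j$ of the episode opened at $i$ satisfies
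$$(j-i)\tau\le\overline T+\epsilon+\tau .$$
The mode returns to $0$ exactly $N+N'$ samples after the last flag, which proves the final claim. By (6), we also have
$$\alpha\tau(j-i+N)\le(1-\mu)(1+\mu/2)\overline T\le\overline T. \tag{8}$$

In mode 1, $k+1\le j+N$, so (8) gives $a\le\overline T$ at both $z_k$ and $z_k^+$. In mode 2, $k+1\le j+N+N'$ gives $b\le T_{na}$ at both points, while (8) and $\alpha\le\beta$ give $a\le\overline T+b$. The bound on $|z_k^+-z_k|$ follows from $|v_k|\le M-3+\mu$ and $|(\alpha,\beta)|\le2$.

Suppose $k+1$ is a flag. From mode 0 it causes the transition $0\to1$, and from mode 1 it causes no transition. From mode 2 it causes $2\to1$, which is allowed by (8) with $j=k+1$. If $k+1$ is not a flag, the mode changes only when $k+1-j$ equals $N$ or $N+N'$. These cases are the transitions $1\to2$ and $2\to0$. ∎

## IV. Attack Recovery

### A. Hybrid Control Law

Let a two-clock CBF and any nominal feedback $\lambda:\mathbb R^n\to\mathcal U$ be given. The recovery law is
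$$u_k=\begin{cases}\text{an input given by (B2) at }z_k,&\text{if }z_k\text{ is in the band of }W_{q_k},\\ \lambda(y_k),&\text{otherwise.}\end{cases} \tag{9}$$
Put $\Delta=lM\tau$. In addition to (6), we require
$$\Lambda M^2\tau\le l\mu,\qquad 3\Delta\le c,\qquad \bar e+M\tau+\epsilon\le r. \tag{10}$$

The attacker can strike repeatedly while the controller applies an input meant for the unattacked system. The next lemma shows that the $N$ alarm steps after each such strike pay for it.

**Lemma 3.** Assume (6) and (10). Let $w_k=W_{q_k}(z_k)$, $\bar w=\max\{w_0,-c\}$ and $\sigma=\max\{0,8l\mu-\eta\}$. Under (9),
$$w_k\le\bar w+2\Delta+\sigma t_k \tag{11}$$
for every $k$ at which the right-hand side is nonpositive.

*Proof.* Call step $k$ a *surprise* if $q_k\ne1$ and $k+1$ is a flag. Let $g_0=0$. Set $g_{k+1}=1$ if step $k$ is a surprise, and $g_{k+1}=\max\{0,g_k-1/N\}$ otherwise. The $N$ steps after a surprise start in mode 1, so $g_k=0$ whenever step $k$ is a surprise. We prove by induction, for the stated range of $k$, that
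$$w_k\le\bar w+\Delta+\Delta g_k+\sigma t_k. \tag{12}$$
This holds at $k=0$. Assume it at $k$, with $k+1$ in the range, so that $w_k\le0$. Write $w_k^+=W_{q_k}(z_k^+)$. Lemma 2 gives $w_k^+\le w_k+\Delta$.

*Case 1: $w_k<-c$.* Then $w_k^+\le\bar w+\Delta$.

*Case 2: step $k$ is a surprise.* Then $g_k=0$, $g_{k+1}=1$, and $w_k^+\le\bar w+2\Delta+\sigma t_k$.

*Case 3: $z_k$ is in the band and step $k$ is not a surprise.* By Lemma 1 and (7), $v_k$ is within $\mu$ of $G_{q_k}(y_k,u_k)$. Each clock rate is within $\mu$ of one. Hence (4), (5) and (10) give
$$w_k^+\le w_k+\tau(-\eta+3l\mu+\Lambda M^2\tau)\le w_k+\sigma\tau-4l\mu\tau\le w_k+\sigma\tau-\Delta/N .$$

In each case $w_k^+$ is at most the right-hand side of (12) at $k+1$, which is nonpositive. Lemma 2 and (B3) now give $w_{k+1}\le w_k^+$. ∎

**Theorem 1.** Suppose that Assumption 1 holds and that a two-clock CBF with margin $\eta$ exists.

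(a) There is $c_*>0$, depending only on $L,M,l,\Lambda,c,r,\overline T,T_{na}$, with the following property. If $\eta>0$ and
$$0<\tau\le c_*\eta^2,\qquad \bar e\le c_*\eta\tau,\qquad \epsilon\le c_*\eta, \tag{13}$$
then (9) with $\mu=\eta/(8l)$ is $\epsilon$-safe for every measurement noise bounded by $\bar e$. It raises a flag only if an attack met the preceding sampling interval.

(b) If $\eta=0$, there is a safe sample-and-hold controller that uses exact measurements and a sampling period tending to zero.

*Proof.* (a) We have $N\le2lM/\eta+1$ and $\eta\le1$, so (13) implies (6) and (10) for small $c_*$. Here $\sigma=0$. Since $\bar e\le M\tau$, condition (B1) gives $\bar w\le-c+\Delta$. By Lemma 3, $w_k\le-c+3\Delta\le0$ for all $k$. Thus $y_k+r\mathbb B\subset K$, and (10) gives $x(t)+\epsilon\mathbb B\subset K$ on $[t_k,t_{k+1}]$. The claim about flags is Lemma 1.

(b) Take $\epsilon=\bar e=0$ and proceed in stages $m=1,2,\dots$. Stage $m$ restarts (9) with parameters $\mu_m,\tau_m$. It ends at the first sample, at least one time unit after its start, at which the mode is $0$. Lemmas 1–3 apply to each stage, because the remainder of a schedule is again a schedule.

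By Lemma 2 and $\tau_m\le T_{na}$, a stage lasts at most $T_*=1+\overline T+2T_{na}$. Choose $\mu_m$, and then $\tau_m$, so that (6) and (10) hold and
$$2lM\tau_m+8l\mu_mT_*\le2^{-m}c .$$
By Lemma 3 and induction on $m$, we have $w_k\le-2^{-m}c$ throughout stage $m$. Safety follows as in (a). The stages cover $\mathbb R_+$, and each contains finitely many samples. ∎

**Remark 2.** If $F$ is single-valued and affine in the input, then (5) is an affine constraint on $u$ for fixed $p$. For polytopic $\mathcal U$, the input in (9) can therefore be chosen closest to $\lambda(y_k)$ by a feasible quadratic program. Its solution need not be continuous in the state.

### B. An Explicit Condition

**Corollary 1.** Let Assumption 1 hold and let $K=\{B\le0\}$ with $B\in\mathcal C^2$. Suppose that there are $\gamma_a,\gamma_n\ge0$ and $\bar c>\gamma_a\overline T$ such that, whenever $-\bar c<B(x)\le0$,
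$$\min_{u\in\mathcal U}\max_{\zeta\in G_1(x,u)}\langle\nabla B(x),\zeta\rangle\le\gamma_a,\qquad \min_{u\in\mathcal U}\max_{\zeta\in G_0(x,u)}\langle\nabla B(x),\zeta\rangle\le-\gamma_n .$$
Suppose also that $B<-\gamma_a\overline T$ on $X_0$. If $\gamma_a\overline T\le\gamma_nT_{na}$, a safe sample-and-hold controller exists. If this inequality is strict, Problem 1 is robustly solvable.

*Proof.* Let $W_q=\min\{B,0\}+\phi_q+c$, where
$$\phi_0=\gamma_a\overline T,\qquad \phi_1=\gamma_a(\overline T-a),\qquad \phi_2=\min\{\phi_0,\ \gamma_a(\overline T-a+b)+\gamma_nb\}.$$
Choose $c>0$ with $\phi_0+2c<\bar c$ and $B\le-\phi_0-2c$ on $X_0$. On $\mathcal Z_q$ we have $0\le\phi_q\le\phi_0$. Hence (B1) holds, and the bands lie in $\{-\bar c<B\le-c\}$.

When the clocks run at unit rate, $\phi_1$ has rate $-\gamma_a$, and each affine piece of $\phi_0$ and $\phi_2$ has rate at most $\gamma_n$. By Remark 1, (B2) holds with $\eta=0$. Condition (B3) follows from
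$$\phi_1(0)=\phi_0,\qquad \phi_2(a,0)=\phi_1(a)\le\phi_2(a,b)\ \ (a\le\overline T),\qquad \phi_2(a,T_{na})=\phi_0 .$$
In the strict case, use $\gamma_a+\eta$ and $\gamma_n-\eta$ in the definition of $\phi_q$, with $\eta>0$ small. This gives margin $\eta$. Theorem 1 applies in both cases. ∎

Assumption 4 of [1] gives these hypotheses with $\gamma_a=\gamma_n=0$. Under Assumption 1, we thus recover the safety guarantee of [1, Thm. 1] from every initial state with $B<0$. Balancing damage against recovery time is the idea of [2], and it is also suggested in a remark in an earlier version of [1]. Corollary 1 shows that this balance still suffices when the attack times are hidden and the two minima require different secure inputs.

## V. Necessity of the Barrier Condition

### A. Scenarios

Fix $0<\epsilon<\min\{1,T_{na}\}$, and choose $\gamma\in(0,\epsilon/2]$ such that
$$\frac{\overline T+\gamma}{1-\gamma}\le\overline T+\epsilon,\qquad \frac{T_{na}-\gamma}{1+\gamma}\ge T_{na}-\epsilon. \tag{14}$$
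We now let the attacker choose the mode. Given a controller, a *scenario* on $[0,t]$, $t\ge0$, consists of a Lipschitz path from $X_0$, an applied input, a mode and clocks, subject to three rules.

- **(S1)** The mode starts at $0$ and changes finitely often by the maps in (3). Several changes may occur at one time, including time $t$.
- **(S2)** Between changes, the clocks are Lipschitz with rates in $[1-\gamma,1+\gamma]$. The clock constraints of Section II-C are replaced by two: $a\le\overline T+\gamma$ throughout mode 1, and $b\ge T_{na}-\gamma$ at each change $2\to0$.
- **(S3)** The path satisfies (1) with $|d|\le\delta+\epsilon$. The applied input equals the command, except that in mode 1 its vulnerable part is any measurable signal.

Let $o_1<o_2<\cdots$ be the times of the changes $0\to1$, called *openings*. Let $f_i$ be the last time in mode 1 between the $i$th opening and the next return to mode 0, or the end of the scenario. By (14),
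$$f_i-o_i\le\overline T+\epsilon,\qquad o_{i+1}-f_i\ge T_{na}-\epsilon. \tag{15}$$

For use in Section VI, we also allow *informed* controllers, whose command at time $t$ may depend on the openings in $[0,t]$. The command must be right-continuous for each Lipschitz path and each sequence of openings at least $T_{na}-\epsilon$ apart. Appending a permitted mode change at the final time of a scenario affects the command at that instant only, so it gives another scenario.

### B. Construction of the Barrier

**Lemma 4.** Let Assumption 1 hold. Suppose that, for some possibly informed controller, every scenario ends at a state $x$ with $x+\epsilon\mathbb B\subset K$. Then a strict two-clock CBF exists.

*Proof.* Let $R_q\subset\mathbb R^{n+q}$ be the closure of the set of final extended states of scenarios that end in mode $q$. Then
$$X_0\subset R_0,\qquad R_0\times\{0\}\subset R_1,\qquad R_1\times\{0\}\subset R_2. \tag{16}$$
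Put $\rho=\gamma/(2\max\{1,L\})\le1/4$ and define
$$W_q(z)=\big(\min\{|z|_{R_q},2\rho\}\big)^2-\rho^2 .$$
We verify Definition 2 with $l=\Lambda=1$, $c=3\rho^2/4$, $r=\epsilon-\rho$ and $\eta=\gamma\rho/2$.

*Step 1: (B1).* Each $W_q$ is $4\rho$-Lipschitz, and $W_0=-\rho^2$ on $X_0$. The state component $\xi$ of any point of $R_q$ satisfies $\xi+\epsilon\mathbb B\subset K$, since $K$ is closed. As $W_q(z)\le0$ means $|z|_{R_q}\le\rho$, (B1) follows.

*Step 2: (B3).* The transitions $0\to1$ and $1\to2$ are covered by (16). Let $W_2(x,a,b)\le0$, and let $(\xi,a',b')$ be a nearest point of $R_2$.

If $a\le\overline T$, then $a'<\overline T+\gamma$. Scenarios ending close to this point may change to mode 1, so $(\xi,a')\in R_1$. If $b=T_{na}$, then $b'>T_{na}-\gamma$, and in the same way $\xi\in R_0$. Neither transition increases the distance, which proves (B3).

*Step 3: an inequality at a nearest point.* Let $z$ be in the band. Let $\omega\in R_q$ be a nearest point, with state component $\xi$, and put $w=z-\omega$. Then $\rho/2\le|w|\le\rho$. We claim that
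$$h:=\min_{u\in\mathcal U}H_q(\xi,u,w)+\gamma|w|\le0. \tag{17}$$

Take scenarios ending in mode $q$ at points $\omega_j\to\omega$. Fix $\theta>0$ with $2\theta<\gamma-\rho$ and $LM\theta<\epsilon/4$. We show that, for large $j$, the $j$th scenario can be prolonged in mode $q$ for time $\theta$, with an extended velocity $V$ satisfying
$$|V|\le M,\qquad \langle w,V\rangle\ge h\qquad\text{almost everywhere.} \tag{18}$$
For large $j$, any continuation of duration at most $\theta$ and speed at most $M$ satisfies $L|x(s)-\xi|\le\epsilon/4$. If $q=1$ and the clock rate is admissible, it also satisfies $a\le\overline T+\gamma$.

Order by extension the prolongations that satisfy (18) and have duration in $[0,\theta]$. A chain has an upper bound, namely its union completed at the endpoint by Lipschitz continuity. By Zorn's lemma there is a maximal prolongation. Suppose that its duration is less than $\theta$, and let $u^*$ be the command at its final time.

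The maximum defining $H_q(\xi,u^*,w)$ is attained at some $\zeta\in F(\xi,\tilde u^*)+\delta\mathbb B$. Here $\tilde u^*=u^*$ if $q\ne1$, and $\tilde u^*=(u_a,u_s^*)$ for some $u_a$ if $q=1$. Continue along a straight line with velocity
$$V=(\zeta,\mathbf 1_q)+\gamma w/|w|,$$
holding $u_a$ constant if $q=1$. This velocity satisfies (18) and has admissible clock rates.

The command along the continued path is right-continuous. For a short time, $F(x(s),\tilde u(s))$ is therefore within Hausdorff distance $\epsilon/2$ of $F(\xi,\tilde u^*)$. Since $\gamma\le\epsilon/2$, (S3) holds during that time. This contradicts maximality, so the duration is $\theta$.

Let $D_j$ be the displacement along this prolongation. Then $\omega_j+D_j\in R_q$, $|D_j|\le M\theta$ and $\langle w,D_j\rangle\ge h\theta$. Consequently,
$$|w|^2\le|z-\omega_j-D_j|^2\le|w|^2-2h\theta+M^2\theta^2+o(1)\qquad(j\to\infty).$$
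Letting $j\to\infty$ and then $\theta\to0$ proves (17).

*Step 4: (B2).* For all $z'$ we have $W_q(z')\le|z'-\omega|^2-\rho^2$, with equality at $z'=z$. Thus $p=2w$ satisfies (4), and $|p|\le1$. If $u$ attains the minimum in (17), then
$$H_q(x,u,p)\le-2\gamma|w|+2L|w|^2\le-\gamma|w|\le-\eta .\qquad∎$$

**Theorem 2.** Under Assumption 1, Problem 1 is robustly solvable if and only if a strict two-clock CBF exists. In that case it is robustly solved by the periodically sampled law (9), with a positive tolerance to measurement noise.

*Proof.* Sufficiency and the last claim follow from Theorem 1(a).

For necessity, take an $\epsilon$-safe controller with $\epsilon>0$, and consider any scenario. By (15), the nonempty intervals $[o_i,f_i)$ form a $(\overline T+\epsilon,T_{na}-\epsilon)$-schedule. Let $u_a$ be the vulnerable part of the applied input, so that the attacker copies the command whenever the mode is 2. The controller sees only the path, so this path is a closed-loop solution of the $\epsilon$-perturbed system. The hypothesis of Lemma 4 follows. ∎

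Hence, for robust safety, continuous measurement and additional memory give no advantage over a sampled law that stores one measurement, one command and two clocks.

## VI. Hidden and Announced Attacks

Attacks are *announced* if the command at time $t$ may also depend on $\mathcal T_a\cap[0,t]$. We require the command to be right-continuous for each Lipschitz path and each admissible schedule, and define robust solvability as before.

**Theorem 3.** Let $\overline T\le T^\circ<\infty$ and $T_{na}^\circ>0$. The following are equivalent.

(i) $T_{na}^\circ\le T_{na}-\overline T$.

(ii) For every system satisfying Assumption 1 and all $K,X_0$, robust solvability for announced $(T^\circ,T_{na}^\circ)$-schedules implies robust solvability for hidden $(\overline T,T_{na})$-schedules.

*Proof.* Assume (i), and take a $2\epsilon$-safe controller for announced attacks, with $\epsilon>0$. Make it an informed controller by announcing to it the intervals $[o_i,o_i+\overline T+\epsilon)$. By (15), these intervals contain $[o_i,f_i)$, and their gaps are at least
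$$T_{na}-\overline T-2\epsilon\ge T_{na}^\circ-2\epsilon .$$
Every scenario is thus a solution of the $2\epsilon$-perturbed announced problem. Lemma 4 and Theorem 1 give (ii).

Now suppose that (i) fails. We construct a system in which repair requires a period of exposure.

*Step 1: the system.* Choose $\ell>0$ and $0<h<\min\{1,\overline T\}$ with
$$T_{na}-\overline T+2h<2\ell<T_{na}^\circ-12h .$$
Set $P=T_{na}+h$ and $A=2T^\circ+4$. Choose $0<\kappa<h/(AP)$ and $\Gamma>(\kappa+3/h)A$. Let $\psi,\chi:\mathbb R\to[0,1]$ be smooth, with

- $\psi=0$ on $(-\infty,h]$ and $\psi=1$ on $[2h,\infty)$;
- $\chi=0$ on $(-\infty,\ell+3h]$ and $\chi=1$ on $[\ell+4h,\infty)$.

Take $\delta=0$, $\mathcal U_v=[0,1]$, $\mathcal U_s=[-1,1]$, and
$$\dot x_1=\big(1+\Gamma\psi(x_2)\big)\tilde u_v-\big(\kappa+\chi(x_2)/h\big)x_1,\qquad \dot x_2=u_s .$$
Let $K=[-A,A]\times[-T_{na}^\circ,T_{na}^\circ]$ and $X_0=\{0\}$.

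*Step 2: announced attacks.* Let the reference $x^{\rm ref}$ be zero, except for a trapezoid that starts at the end of each attack. The trapezoid is symmetric, with height $\ell+5h$, a plateau of length $h$, and total length $T_{na}^\circ-h$. Its slope $s$ is less than one. With sat denoting saturation to $[-1,1]$, command
$$u_v=0,\qquad u_s=\dot x^{\rm ref}-(1-s)\,\mathrm{sat}\big((x_2-x^{\rm ref})/h\big),$$
where the derivative is taken from the right.

Let $0<\epsilon<\min\{\kappa,h,1-s\}$. In the $\epsilon$-perturbed system, $|x_2-x^{\rm ref}|\le h$ at all times, and each trapezoid ends before the next attack. So $\psi=0$ during attacks and $\chi=1$ on plateaus. Since $\epsilon<\kappa$, the function $E=\max\{|x_1|-1,0\}$ satisfies
$$\dot E\le\tilde u_v-\chi E/h\quad\text{almost everywhere.}$$
Each attack adds at most $T^\circ+1$ to $E$, and each plateau at least halves it. Hence $E\le2(T^\circ+1)$ and $|x_1|\le A-1$. Also $|x_2|\le\ell+6h<T_{na}^\circ/2$. The controller is therefore $\epsilon$-safe.

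*Step 3: hidden attacks.* Suppose that the hidden problem is robustly solvable. By Theorem 2, some sampled controller is safe. Consider its solution with $d=0$ and with $u_a=1$ on the attacks $[mP,mP+h)$, $m\ge0$.

Call $t$ *available* if $t-mP\le\overline T-h$, where $m=\lfloor t/P\rfloor$. For an available $t$, the attacker can replace the $m$th attack by $[mP,t+h)$ and omit later attacks. It reproduces the same applied input until $t$, and then applies $u_a=1$. If $x_2(t)\ge3h$, then $\psi=1$ on $[t,t+h]$. While the state remains in $K$,
$$\dot x_1\ge\Gamma-(\kappa+1/h)A>2A/h$$
on this interval, which contradicts safety. Hence $x_2(t)<3h$ at every available time.

The unavailable times form intervals of length at most $T_{na}-\overline T+2h<2\ell$. Since $|\dot x_2|\le1$, it follows that $x_2<\ell+3h$ always, and so $\chi=0$. Then $x_1$ gains at least $h-\kappa AP>0$ in every period, again contradicting safety. ∎

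The first half of the proof uses the rule of [1] of holding an alarm for the maximal attack duration. Theorem 3 shows that the resulting loss of $\overline T$ is unavoidable in a reduction to announced attacks that is valid for all systems. When $T_{na}\le\overline T$ there is no such reduction, while Theorem 2 still applies.

## VII. Case Study

Write $x\in\mathbb R^2\setminus\{0\}$ as $x=\exp(\xi)\big(\cos\frac{2\pi\theta}3,\sin\frac{2\pi\theta}3\big)$. For $0<\eta<1/3$, consider
$$\dot\theta=1,\qquad \dot\xi=D(\theta)\tilde u_v+u_s(2\tilde u_v-1)-\eta, \tag{19}$$
with $\mathcal U_v=[0,1]$, $\mathcal U_s=\{0,1\}$ and $\delta=0$. The function $D\ge0$ is smooth and 3-periodic, vanishes on $[1,3]$, and has $\int_0^1D=1$. The input $u_s=1$ repairs damage when $\tilde u_v=0$ and adds damage when $\tilde u_v=1$.

Let $\overline T=3$, $T_{na}=1$ and $K=2\mathbb B$, and let $X_0$ be the point $\xi=-2$, $\theta=0$. The vector field is positively homogeneous of degree one and smooth away from the origin. After a cutoff, Assumption 1 holds with constants independent of $\eta$.

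A permanent attack $u_a=1$ gives $\dot\xi\ge D(\theta)-\eta$, so the state leaves $K$. Thus no subset of $K$ containing $X_0$ can be kept invariant by the secure input, as the approach of [1] requires.

**Theorem 4.** For (19), the following hold.

(a) There is a two-clock CBF with margin $\eta$ and with $l,\Lambda,c,r$ independent of $\eta$. Hence every period $\tau\le c_*\eta^2$ admits a safe controller, with $c_*$ independent of $\eta$.

(b) Let $\tau=J^{-2}>9\eta^2$ for a positive integer $J$. No controller whose command is constant on each interval $[k\tau,(k+1)\tau)$ is safe, even with exact measurements.

(c) If attacks are announced, every period $\tau\le\eta/2$ admits a safe controller.

*Proof.* (a) Let $I(\theta)=\int_0^\theta D$, and define
$$\phi_0=1,\qquad \phi_1=I(\theta-a+3)-I(\theta),\qquad \phi_2=b+I(\theta-a+3)-I(\theta-b).$$
These functions are smooth and 3-periodic in $\theta$, and take values in $[0,3]$ on $\mathcal Z_q$. Set $W_q=\max\{\xi+\phi_q,-2\}$, with $W_q=-2$ at $x=0$. Each $W_q$ is Lipschitz, and (B1) holds with $c=r=1$.

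In mode 0, the command $(0,0)$ gives $\dot\xi=-\eta$. In mode 1, $u_s=0$ gives $\dot\xi\le D(\theta)-\eta$, while $\dot\phi_1=-D(\theta)$. In mode 2, the command $(0,1)$ gives $\dot\xi=-1-\eta$, while $\dot\phi_2=1$. By Remark 1, (B2) holds.

Finally, $\phi_1=1$ at $a=0$, and $\phi_2\ge1$ at $b=1$. The difference $\phi_2-\phi_1=b+I(\theta)-I(\theta-b)$ is nonnegative and vanishes at $b=0$. This proves (B3).

(b) Suppose that such a controller is safe. We construct attacks $[s_m,f_m)$ with $u_a=1$, where
$$s_0=0,\qquad f_m\in[3m+1,3m+2],\qquad s_{m+1}=f_m+1 .$$
Any such choice is a $(3,1)$-schedule, and $s_m\le3m$. By (19),
$$\xi(s_{m+1})-\xi(s_m)\ge1+\int_{s_m}^{f_m}u_s\,dt-\int_{f_m}^{f_m+1}u_s\,dt-\eta(s_{m+1}-s_m). \tag{20}$$
To choose $f_m$, consider the solution in which the $m$th attack lasts until $3m+2$. Divide $[3m+1,3m+2)$ into $J$ blocks of $J$ sampling intervals.

*Case 1: every block contains a sampling interval with $u_s=1$.* Take $f_m=3m+2$. The first integral in (20) is at least $J\tau=1/J$, and the second is at most one.

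*Case 2: $u_s=0$ on a whole block.* Let $f_m$ be the start of that block. On the block $D=0$ and $u_s=0$, so the vulnerable input has no effect. By induction over its samples, ending the attack changes neither the path nor the command on the block. The second integral is therefore at most $1-1/J$.

In both cases the right-hand side of (20) is at least $1/J-\eta(s_{m+1}-s_m)$. Summing gives
$$\xi(s_m)\ge-2+m(1/J-3\eta)\to\infty,$$
a contradiction.

(c) Command $u_v=0$, and take $u_s=0$ exactly when an attack was active at the latest sample. During an attack, $\xi$ rises by at most $1+\tau$. Outside attacks it decreases, and each pause lowers it by at least $1-\tau+\eta\ge1+\tau$. Hence $\xi\le-1+\tau<0$ at all times. ∎

The exponent two in (13) is therefore optimal, and in this example it is caused by the hidden attack times.

## VIII. Conclusion

For Lipschitz differential inclusions with full-state measurement, strict two-clock CBFs characterize robust safety under hidden actuator attacks of bounded duration and separation. They lead to a sampled recovery law with no false alarms, whose sampling period has the best possible worst-case order in the barrier margin among deterministic controllers.

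The converse is an existence result and does not give an efficient way to compute the barrier. We have not treated necessity without a robustness margin, partial or attacked measurements, or randomized controllers.

## References

[1] K. Garg, R. G. Sanfelice, and A. A. Cardenas, "Control barrier function based attack-recovery with provable guarantees," arXiv:2204.03077. Numbering refers to the extended version. Conference version in *Proc. IEEE CDC*, 2022, pp. 4808–4813.

[2] A. Al Maruf, L. Niu, A. Clark, J. S. Mertoguno, and R. Poovendran, "A timing-based framework for designing resilient cyber-physical systems under safety constraint," arXiv:2208.14282, 2022.

[3] J. Usevitch and D. Panagou, "Adversarial resilience for sampled-data systems under high-relative-degree safety constraints," arXiv:2102.05014, 2021.

[4] M. Rajabinezhad and S. Zuo, "A unified framework for attack-resilient CLF-CBF quadratic programs for nonlinear control-affine systems," arXiv:2605.20144, 2026.

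[5] N. Athanasopoulos, D. Laverty, G. Provan, and Q. Zhu, "Safety certificates for systems under attack via Stackelberg set games," arXiv:2611.18173, 2026.

[6] M. Maghenem and M. Ghanbarpour, "A converse robust-safety theorem for differential inclusions," arXiv:2208.11364, 2022.

[7] R. Verma and D. Del Vecchio, "Safety control of hidden mode hybrid systems," *IEEE Trans. Autom. Control*, vol. 57, no. 1, 2012.

[8] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems*. Princeton University Press, 2012.

[9] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[10] P. Cardaliaguet, "A differential game with two players and one target," *SIAM J. Control Optim.*, vol. 34, no. 4, 1996.

[11] F. H. Clarke, Y. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Autom. Control*, vol. 42, no. 10, 1997.

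[12] E. D. Sontag, "Clocks and insensitivity to small measurement errors," *ESAIM Control Optim. Calc. Var.*, vol. 4, 1999.
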